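\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{indentfirst}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\EL}{C_{\mathrm{EL}}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tr}{\operatorname{tr}}

\title{Which generalized empirical likelihoods are Bayesian?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum entropy on the mean attaches a generalized empirical likelihood (GEL) to a law $\nu$ on the weights of the observations. For bounded and smooth moment conditions, we compute the asymptotic Hellinger distance from the resulting pseudo-posterior to the nearest genuine posterior, the prior on the distribution of the data being arbitrary. If $r$ is the first order at which the moments of $\nu$ differ from those of the exponential law, this distance is an explicit constant times $n^{1-r/2}$. The exponentially tilted empirical likelihood, often preferred for its Bayesian derivation, stays at a distance of order $1/n$. Empirical likelihood is Bayesian to all orders when its prior may depend smoothly on the data, and we show that this dependence cannot be removed.
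\end{abstract}

\section{Introduction}

Let $X=(X_1,\dots,X_n)$ be an i.i.d. sample from an unknown probability measure $\mu$, and let the parameter $\theta(\mu)\in\Theta\subset\R^d$ solve
$$ \int \Phi(\theta,x)\,d\mu(x)=0, $$
for a known map $\Phi$ with values in $\R^k$, $k\ge d$. This model provides no likelihood for $\theta$. A common remedy is to choose a criterion $C(\Pn,\theta)$ measuring how far the empirical measure $\Pn$ is from satisfying the constraint, and to use $e^{-nC(\Pn,\theta)}$ in Bayes' formula. The criterion may be the empirical likelihood (EL) \cite{Owen,QL,Laz}, another member of the GEL family \cite{NS} such as exponential tilting (ET) or continuous updating (CUE), or the exponentially tilted empirical likelihood (ETEL) \cite{Sch05,CSS18}.

Several Bayesian justifications have been offered. Rochet \cite{Roc}, building on the maximum entropy on the mean (MEM) of Gamboa and Gassiat \cite{GG}, showed that giving the observations i.i.d. random weights with law $\nu$ leads to a GEL criterion. The exponential, Poisson and Gaussian laws give EL, ET and CUE. This random measure lives on the observed points, however, so it is not a prior on $\mu$. Schennach \cite{Sch05} obtained ETEL as a limit of posteriors for a fixed sample, and ETEL is now presented as having a Bayesian interpretation that EL lacks \cite{CSS22}. The underlying question is one of coherence in the sense of Freedman and Purves \cite{FP}. Is there a prior on $\mu$ whose posterior agrees with the pseudo-posterior on the samples that this prior generates? If not, how close can one get?

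Partial answers are known. Lazar \cite{Laz} examined EL by the simulation method of Monahan and Boos \cite{MB}; see \cite{Tur} for the Cressie--Read family. Bernstein--von Mises theorems \cite{CSS18} give a Gaussian limit which does not distinguish between efficient criteria. Grend\'ar and Judge \cite{GJ} connected the EL estimator to the posterior mode by large deviations, under a support condition on the prior, and left the extension to inference open. The closest results concern frequentist coverage. For a scalar mean and up to order $1/n$, Fang and Mukerjee \cite{FM} and Mukerjee \cite{Muk} characterized the criteria that admit matching priors. In \cite{Muk}, as in the theory of Bartlett correction \cite{DHR,Cor,CO}, the cubic and quartic coefficients of EL are singled out.

We answer the question at every order, for arbitrary priors and any $k\ge d$. Let $r$ be the first integer for which $\nu_r=\int w^r d\nu(w)$ differs from $r!$. The smallest achievable Hellinger distance between the GEL posterior and a genuine posterior is asymptotically
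\begin{equation}\label{main}
\frac{|\nu_r-r!|}{2\sqrt{r!}}\ \inf_\mu\Big\Vert \int S^{\otimes r}d\mu\Big\Vert\ n^{1-r/2},
\end{equation}
where $S$ is the standardized efficient score. The lower bound holds even if the prior on $\mu$ changes with $n$ and the prior used with GEL is tuned to the data. In the same sense, ETEL is at a distance of order $1/n$, whereas for EL the distance can be made smaller than any power of $1/n$. We also treat the usual practice of a prior chosen without looking at the data. Then EL itself is at a distance at least of order $1/n$ from every posterior, unless an explicit curvature of the model vanishes.

The lower bounds come from a bet that the pseudo-posterior regards as fair and that has a positive expected gain under every $\mu$. It is built on the $r$-th Bartlett identity, whose defect we compute by a variational problem. The idea of relating Bartlett identities of all orders to large deviations is due to Mykland \cite{Myk}. \bigskip

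Section \ref{sec2} sets up the problem, shows that the MEM construction with exponential weights yields an exact posterior, and states the main theorem. Section \ref{sec3} deals with data-free priors. All proofs are in Section \ref{sec4}.

\section{Inference on the parameter}\label{sec2}

The set $\mathcal P(\mathcal X)$ of probability measures on the sample space carries the weak topology. We write $\mu[g]=\int g\,d\mu$ and $\Phi_\theta=\Phi(\theta,.)$. The symbol $\nabla$ denotes differentiation in $\theta$, and $\Vert.\Vert$ is the Euclidean norm of a vector, matrix or tensor. Let $\mathcal M_\theta=\{\mu:\mu[\Phi_\theta]=0\}$. The model $\mathcal M$ consists of the measures $\mu$ that belong to $\mathcal M_\theta$ for exactly one value $\theta=\theta(\mu)$, interior to $\Theta$, at which
$$ D=\mu[\nabla\Phi_\theta]\in\R^{d\times k}\quad\text{and}\quad V=\mu[\Phi_\theta\Phi_\theta^t] $$
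have full rank. We set $J=DV^{-1}D^t$ and $S=J^{-1/2}DV^{-1}\Phi_{\theta(\mu)}$. The priors to be compared with GEL are carried by a set $\mathcal U$. The following assumptions hold throughout.
\begin{description}
\item A.1. $\mathcal X$ is a compact metric space and $\Theta$ is a closed ball of $\R^d$.
\item A.2. $\Phi$ and its derivatives of all orders in $\theta$ are continuous on $\Theta\times\mathcal X$. We scale $\Phi$ so that $\Vert\Phi\Vert\le1$.
\item A.3. $\mathcal U$ is a non-empty relatively open subset of $\mathcal M$, whose closure in $\mathcal P(\mathcal X)$ lies in $\mathcal M$.
\end{description}
The map $\mu\mapsto(\theta\mapsto\mu[\Phi_\theta])$ is continuous into $C^1(\Theta)$. Hence $\mathcal M$ is open in the compact set $\bigcup_\theta\mathcal M_\theta$, and any small open neighborhood of a point of $\mathcal M$ satisfies A.3. By compactness, $\theta(\mathcal U)$ stays away from $\partial\Theta$ and there is $c>0$ such that
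\begin{equation}\label{ident}
\Vert\mu[\Phi_\theta]\Vert\ge c\Vert\theta-\theta(\mu)\Vert,\quad V\ge cI,\quad J\ge cI\qquad(\mu\in\mathcal U,\ \theta\in\Theta).
\end{equation}
Unbounded moment functions raise separate difficulties \cite{Sch07} and are not considered here.

Given $Q\in\mathcal P(\mathcal X)$ and $\theta\in\Theta$, let $m$ and $\Sigma$ be the mean and covariance of $\Phi_\theta$ under $Q$. Let $g^\perp$ be the residual of $g$ after projection in $L^2(Q)$ onto the span of $1$ and the components of $\Phi_\theta$. For $\mu\in\mathcal M$, such quantities are evaluated at $(\mu,\theta(\mu))$.

\subsection{Generalized empirical likelihood}

Let $\nu$ be a law on $\R$ with mean and variance one, whose log-Laplace transform $\Lambda_\nu$ is finite near $0$. The criterion attached to $\nu$ in \cite{Roc} is
$$ C_\nu(Q,\theta)=\sup_{(\gamma,\lambda)\in\R\times\R^k}\big\{\gamma-Q[\Lambda_\nu(\gamma+\lambda^t\Phi_\theta)]\big\}. $$
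We write $\EL$ for the case of the exponential law, where $\Lambda_\nu(s)=-\log(1-s)$. The ETEL criterion is $-Q[\log w]$, where $\log w$ is an affine function of $\Phi_\theta$ such that $Q[w]=1$ and $Q[w\Phi_\theta]=0$. It is infinite if no such $w$ exists.

We treat these criteria together. A \textit{moment form} is a homogeneous polynomial on $\R^k$ whose coefficients are polynomials in the entries of $\Sigma^{-1}$ and in finitely many moments of $\Phi_\theta$ under $Q$. A measurable criterion $C:\mathcal P(\mathcal X)\times\Theta\to[0,\infty]$ is \textit{of order} $r\ge3$ if $C\ge c\Vert m\Vert^2$ for some $c>0$ and if, for some moment form $\rho$ of degree $r$,
\begin{equation}\label{order}
C=\EL+\rho(m)+O(\Vert m\Vert^{r+1})\quad\text{as } m\to0,
\end{equation}
uniformly on $\{\Sigma\ge\eta I\}$ for each $\eta>0$. For $\mu\in\mathcal M$ we then set
$$ T_\mu(u)=\rho_\mu(D^tJ^{-1/2}u),\qquad u\in\R^d, $$
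and identify $T_\mu$ with a symmetric tensor. EL is of every order, with $\rho=0$.

\begin{proposition}\label{prop}
If $\nu_j=j!$ for all $j<r$, then $C_\nu$ is of order $r$, with
$$ T_\mu=(-1)^{r+1}\,\frac{\nu_r-r!}{r!}\ \mu[S^{\otimes r}]. $$
ETEL is of order $4$, with $T_\mu(u)=\frac18\,\mu\big[\{((u^tS)^2)^\perp\}^2\big]$.
\end{proposition}

\subsection{Exponential weights}

We first turn the MEM construction with exponential weights into a true posterior. For a finite measure $\beta$ on $\mathcal X$, let $G_\beta$ be the gamma random measure with shape $\beta$, whose normalization is the Dirichlet process \cite{Fer}. If $\beta[\Phi_\theta\Phi_\theta^t]\ge(k+2)I$, the vector $G_\beta[\Phi_\theta]$ has a continuous density, and we call $f_\theta(\beta)$ its value at $0$. Note that $G_{\alpha+n\Pn}$ has the law of $G_\alpha+\sum_iW_i\delta_{X_i}$, with independent exponential weights $W_i$.

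Fix a bounded density $\pi$ on $\Theta$ and a finite measure $\alpha$ with $\alpha[\Phi_\theta\Phi_\theta^t]\ge(k+2)I$ wherever $\pi(\theta)>0$. Put $\bar f(\beta)=\int\pi(\theta)f_\theta(\beta)d\theta$ and assume $\bar f(\alpha)>0$. By Lemma \ref{saddle} below, this last condition holds if $\alpha$ is a large multiple of some $\mu\in\mathcal M$ and $\pi>0$ near $\theta(\mu)$.

\begin{theorem}\label{exact}
There is a proper prior on $\{(\theta,\mu):\mu\in\mathcal M_\theta\}$ under which, for every $n$, the posterior density of $\theta$ is
$$ p(\theta|X)\propto\pi(\theta)\,f_\theta(\alpha+n\Pn). $$
Suppose that the data are drawn from $\mu_0\in\mathcal M$, and that $\pi$ is smooth and positive near $\theta(\mu_0)$. Then there is a ball $\mathcal N$ around $\theta(\mu_0)$ such that, almost surely, the mass of $p$ outside $\mathcal N$ decays exponentially and, for large $n$,
$$ p(\theta|X)\propto\pi(\theta)\,e^{b_n(\theta)}\,e^{-n\EL(\Pn,\theta)},\qquad\theta\in\mathcal N, $$
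where $\limsup_n\Vert b_n\Vert_{C^j(\mathcal N)}<\infty$ for every $j$.
\end{theorem}

This prior can be read as a Dirichlet process conditioned on the constraint. The use of Dirichlet weights with moment conditions goes back to \cite{Rub,FR,CI}, and their saddlepoint analysis to \cite{DH}. Priors on the constrained set are built in \cite{BSS} for a finite sample space, and projections of the Dirichlet posterior are studied in \cite{LKR}. We need an exact prior on a general space, with control of all derivatives of $b_n$.

\subsection{Distance to the nearest posterior}

A \textit{working prior} is a positive measurable function $a(\theta,X)$, which may depend on the data. Together with a criterion $C$, it defines the pseudo-posterior
$$ q(\theta|X)\propto a(\theta,X)\,e^{-nC(\Pn,\theta)}, $$
chosen arbitrarily if the right side has integral zero. Some restriction is needed, since an arbitrary $a$ can cancel the criterion. We call a sequence $(a_n)$ \textit{$r$-diffuse} if $a_n$ is of class $C^r$ in $\theta$ for large $n$ and, uniformly in $(\theta,X)$,
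$$ \Vert\nabla a_n\Vert/a_n=o(\sqrt n),\qquad \Vert\nabla^ja_n\Vert/a_n=o(n)\quad(2\le j\le r). $$
This covers every fixed smooth positive prior, as well as the bounded smooth adjustments used for profile likelihoods.

Let $\Pi$ be any probability on $\mathcal U$. Draw $\mu$ from $\Pi$, then $X$ from $\mu^{\otimes n}$. Let $\mathsf P$ be the law of $(\theta(\mu),X)$, and let $\mathsf Q$ be the law of $(\theta,X)$ when $\theta$ is drawn from $q(.|X)$ instead. We measure the discrepancy by
$$ H_n(\Pi,a)^2=\int\big(\sqrt{d\mathsf P}-\sqrt{d\mathsf Q}\,\big)^2. $$
This is the squared Hellinger distance between $q$ and the true posterior of $\theta(\mu)$, averaged over the samples generated by $\Pi$.

\begin{theorem}\label{thmain}
Let $C$ be a criterion of order $r\ge3$.
\begin{description}
\item (i) For all priors $\Pi_n$ on $\mathcal U$ and every $r$-diffuse sequence $(a_n)$,
$$ \liminf_{n\to\infty}\ n^{r/2-1}H_n(\Pi_n,a_n)\ \ge\ \frac{\sqrt{r!}}2\ \inf_{\mu\in\mathcal U}\Vert T_\mu\Vert. $$
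\item (ii) For every $\mu_0\in\mathcal U$, there are such sequences for which
$$ \lim_{n\to\infty}\ n^{r/2-1}H_n(\Pi_n,a_n)=\frac{\sqrt{r!}}2\,\Vert T_{\mu_0}\Vert. $$
\item (iii) If $C=\EL$, there are priors $\Pi_n$ on $\mathcal U$ and working priors $a_n$, with $\Vert\nabla^j\log a_n\Vert=O(\log^2n)$ for every $j$, such that $H_n(\Pi_n,a_n)=O(n^{-l})$ for every $l$.
\end{description}
\end{theorem}

With Proposition \ref{prop}, this gives \eqref{main}. The exponential law is determined by its moments, so $r$ is finite for every other $\nu$. Each $r\ge3$ occurs: add to the exponential density a small multiple of the $r$-th derivative of a bump function. For even $r$ we have $\Vert\mu[S^{\otimes r}]\Vert\ge1$, and the constant is positive in every model. For odd $r$ it is positive near any $\mu$ with $\mu[S^{\otimes r}]\ne0$. Thus EL is the only MEM criterion that is Bayesian to all orders in all models.

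For a scalar mean, near a law with skewness $g_3$ and kurtosis $g_4$, the distances are as follows.
\begin{center}
\begin{tabular}{lll}
criterion & law $\nu$ & distance\\ \hline
CUE & Gaussian, $\nu_3=4$ & $|g_3|/\sqrt{6n}$\\
ET & Poisson, $\nu_3=5$ & $|g_3|/(2\sqrt{6n})$\\
Hellinger & compound Poisson, $\nu_3=11/2$ & $|g_3|/(4\sqrt{6n})$\\
ETEL & & $\sqrt6\,(g_4-g_3^2-1)/(8n)$\\
EL & exponential & $O(n^{-l})$ for all $l$
\end{tabular}
\end{center}
The quantity $g_4-g_3^2-1$ vanishes only for two-point laws.

There is no conflict with \cite{Sch05}, where the sample is fixed while the prior degenerates. An example shows why we average over the samples. Take any permutation equivariant rule assigning to $(\theta,Y_1,\dots,Y_n)$ probabilities $p_i$ that satisfy the constraint. Draw $\theta$ from $\pi$ and the $Y_i$ from an atomless law, conditionally on the rule being defined, and set $\mu=\sum_i p_i\delta_{Y_i}$. On samples without ties, the posterior is exactly proportional to $\pi(\theta)\prod_ip_i$, whatever the rule. But this prior gives such samples a probability of at most $n!/n^n$.

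\section{Dealing with a data-free prior}\label{sec3}

The factor $e^{b_n}$ of Theorem \ref{exact} depends on the sample, whereas EL is normally combined with a prior fixed in advance. One may hope to remove this factor by a better choice of $\Pi$. The obstruction is the curvature
$$ \Gamma_\mu=\mu\big[\Vert\Xi^\perp V^{-1/2}\Vert^2\big],\qquad\Xi=\nabla\Phi_\theta-DV^{-1}\Phi_\theta\Phi_\theta^t,\quad\theta=\theta(\mu), $$
where the residual is taken entry by entry.

\begin{theorem}\label{free}
Consider working priors $a_n$ that do not depend on $X$ and satisfy $\Vert\nabla a_n\Vert/a_n=o(\sqrt n)$ uniformly.
\begin{description}
\item (i) If $C$ is $\EL$ or any criterion of order $r\ge5$, then for all such $a_n$ and all priors $\Pi_n$ on $\mathcal U$,
$$ \liminf_{n\to\infty}\ nH_n(\Pi_n,a_n)\ \ge\ \frac{\inf_{\mathcal U}\Gamma_\mu}{2\sqrt2\,\sup_{\mathcal U}\Vert J\Vert}. $$
\item (ii) If $d=1$ and $C$ is $\EL$ or any criterion of order $r\ge4$, there are such sequences for which $nH_n(\Pi_n,a_n)$ is bounded by a power of $\log n$.
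\end{description}
\end{theorem}

For a scalar mean, $\Gamma_\mu/\Vert J\Vert=g_4-g_3^2-1$. Hence the Bayesian empirical likelihood of \cite{Laz} is not the posterior of any prior on $\mathcal U$ for large $n$, as soon as $\mathcal U$ stays away from two-point laws. With a data-free prior and a scalar parameter, matching the third moment of the exponential law improves the rate from $n^{-1/2}$ to $n^{-1}$, up to logarithms, and matching further moments does not improve it. We do not know whether the rate $1/n$ is attainable in general when $d>1$.

\section{Proofs}\label{sec4}

The constants $c,K>0$ may change from line to line. They, and all remainders, are uniform in $n$, in the sample and in $\mu\in\mathcal U$. We write $\tO(x)$ for $O(x\log^ln)$ with some $l$. A quantity is \textit{negligible} if it is $O(n^{-l})$ for every $l$. The Kullback divergence is denoted by $\mathcal K$ and the total variation norm by $\Vert.\Vert_1$.

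\subsection{Proof of Proposition \ref{prop}}\label{pfprop}

Let $\Lambda_0(s)=\Lambda_\nu(s)-s$ and $\bar\Phi=\Phi_\theta-m$. After a shift of $\gamma$, the criterion $C_\nu$ is the value at $y=m$ of
\begin{equation}\label{dual}
\sup_{\gamma,\lambda}\big\{-\lambda^ty-Q[\Lambda_0(\gamma+\lambda^t\bar\Phi)]\big\}.
\end{equation}
Taking $\gamma=0$ and $\lambda$ a small multiple of $-y$ gives $C_\nu\ge c\Vert m\Vert^2$. The objective is concave, with Hessian $-\operatorname{diag}(1,\Sigma)$ at the origin. By the implicit function theorem, uniformly on $\{\Sigma\ge\eta I\}$ and for small $y$, the maximizer is $(0,-\Sigma^{-1}y)+O(\Vert y\Vert^2)$. The maximizer and the value are jointly smooth in $y$, in $\theta$ and along lines in $Q$, with bounded derivatives. Solving for the maximizer order by order shows that the Taylor terms $c_j(y)$ of \eqref{dual} are moment forms, the first being $c_2(y)=\frac12y^t\Sigma^{-1}y$.

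By assumption, $\Lambda_\nu(s)+\log(1-s)=(\nu_r-r!)s^r/r!+O(|s|^{r+1})$. Evaluating the objectives for $\nu$ and for the exponential law at each other's maximizers gives \eqref{order} with
$$ \rho(y)=-\frac{\nu_r-r!}{r!}\,Q\big[(-y^t\Sigma^{-1}\bar\Phi)^r\big], $$
which is the first claim.

The equation $Q[\Phi_\theta/(1+\lambda^t\Phi_\theta)]=0$ implies $Q[1/(1+\lambda^t\Phi_\theta)]=1$. For $\Sigma\ge\eta I$ and small $m$, we therefore have the usual formula
\begin{equation}\label{el}
\EL(Q,\theta)=\max_\lambda Q[\log(1+\lambda^t\Phi_\theta)],
\end{equation}
with maximizer $\lambda(Q,\theta)=\Sigma^{-1}m+O(\Vert m\Vert^2)$.

For any $w>0$ with $Q[w]=1$ and $Q[w\Phi_\theta]=0$, the inequality $\log x\le x-1$ at $x=(1-\gamma-\lambda^t\Phi_\theta)w$ gives
\begin{equation}\label{weak}
-Q[\log w]\ge\EL(Q,\theta).
\end{equation}
So ETEL is at least $c\Vert m\Vert^2$. For small $m$, let $w$ be the ETEL weight, $\lambda=\lambda(Q,\theta)$ and $\ell=\log w+\log(1+\lambda^t\Phi_\theta)$. Then $\ell=O(\Vert m\Vert)$, and $\ell$ is an affine function of $\Phi_\theta$ minus $\frac12(\lambda^t\Phi_\theta)^2$, up to $O(\Vert m\Vert^3)$. The difference $w-(1+\lambda^t\Phi_\theta)^{-1}=\ell\,(1+O(\Vert m\Vert))$ is orthogonal to the affine functions of $\Phi_\theta$. Hence $\ell=-\frac12((\lambda^t\Phi_\theta)^2)^\perp+O(\Vert m\Vert^3)$. As $Q[e^\ell]=1$, ETEL exceeds $\EL$ by
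$$ Q[e^\ell-1-\ell]=\tfrac18\,Q\big[\{((m^t\Sigma^{-1}\Phi_\theta)^2)^\perp\}^2\big]+O(\Vert m\Vert^5), $$
which is the second claim.

\subsection{Proof of Theorem \ref{exact}}

\noindent\textit{The prior.} The characteristic function of $G_\beta[\Phi_\theta]$ is
$$ \varphi_\beta(s)=\exp\big(-\beta[\log(1-is^t\Phi_\theta)]\big). $$
Since $\log(1+xy)\ge y\log(1+x)$ for $x\ge0$ and $0\le y\le1$,
\begin{equation}\label{cf}
|\varphi_\beta(s)|\le(1+\Vert s\Vert^2)^{-l/2}\quad\text{if }\ \beta[\Phi_\theta\Phi_\theta^t]\ge lI.
\end{equation}
For $l=k+2$, Fourier inversion applies and $f_\theta(\beta)=(2\pi)^{-k}\int\varphi_\beta\ge0$. We have
$$ \partial_s\varphi_\beta=i\int\Phi_\theta(x)\,\varphi_{\beta+\delta_x}\,d\beta(x),\qquad s^t\partial_s\varphi_\beta=\int(\varphi_{\beta+\delta_x}-\varphi_\beta)\,d\beta(x). $$
Integrate over $s\in\R^k$. The boundary terms vanish by \eqref{cf}. Writing $|\beta|$ for the total mass, we obtain
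\begin{equation}\label{urn}
\int\Phi_\theta(x)f_\theta(\beta+\delta_x)\,d\beta(x)=0,\qquad\int f_\theta(\beta+\delta_x)\,d\beta(x)=(|\beta|-k)f_\theta(\beta).
\end{equation}
Note that $|\alpha|\ge k+2$. By the second identity, the measures
\begin{equation}\label{joint}
\frac{\pi(\theta)f_\theta(\alpha+\sum_{i\le n}\delta_{x_i})}{\bar f(\alpha)}\,d\theta\ \prod_{i=1}^n\frac{(\alpha+\sum_{j<i}\delta_{x_j})(dx_i)}{|\alpha|+i-1-k}
\end{equation}
form a consistent sequence of probabilities. They are symmetric in the $x_i$, because the product is a multiple of the law of the P\'olya urn. By de Finetti's theorem there is a random $\mu$ such that, given $(\theta,\mu)$, the $X_i$ are i.i.d. with law $\mu$. The first identity in \eqref{urn} gives
$$ \E\Vert\mu[\Phi_\theta]\Vert^2=\E[\Phi_\theta(X_1)^t\Phi_\theta(X_2)]=0. $$
The law of $(\theta,\mu)$ is the required prior, and the posterior is read from \eqref{joint}. \bigskip

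\noindent\textit{Comparison with EL.} Fix $\eta>0$. Call $(Q,\theta)$ \textit{regular} if $Q[\Phi_\theta\Phi_\theta^t]>\eta I$ and $\Vert m\Vert<\eta'$, where $\eta'$ is so small that $\Sigma\ge\eta I/2$, that \eqref{el} holds and that $\Vert\lambda(Q,\theta)\Vert\le1/2$.

\begin{lemma}\label{saddle}
If $NQ[\Phi_\theta\Phi_\theta^t]\ge(k+2)I$, then $f_\theta(NQ)\le Ke^{-N\Vert m\Vert^2/4}$. Moreover, for each $j$, the function $\log\{N^{k/2}e^{N\EL(Q,\theta)}f_\theta(NQ)\}$ and its derivatives in $\theta$ up to order $j$ are bounded, uniformly over regular pairs and large $N$.
\end{lemma}

\noindent\textit{Proof.} For $\Vert\lambda\Vert\le1/2$ let $\widetilde\Phi=\Phi_\theta/(1+\lambda^t\Phi_\theta)$. Tilting the law of $G_{NQ}[\Phi_\theta]$ by $y\mapsto e^{-\lambda^ty}$ yields the law of $G_{NQ}[\widetilde\Phi]$, as the characteristic functions show. Comparing the densities at $0$,
$$ f_\theta(NQ)=e^{-NQ[\log(1+\lambda^t\Phi_\theta)]}\ (2\pi)^{-k}\int e^{-NQ[\log(1-is^t\widetilde\Phi)]}\,ds. $$
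As $|s^t\widetilde\Phi|\ge\frac23|s^t\Phi_\theta|$, the integrand obeys \eqref{cf} with $\frac23s$ in place of $s$. The choice $\lambda=m/2$ and the inequality $\log(1+x)\ge x-x^2$, valid for $|x|\le 1/2$, give the first claim.

For a regular pair take $\lambda=\lambda(Q,\theta)$, so that $Q[\widetilde\Phi]=0$. With $\zeta(x)=\log(1-ix)+ix$,
$$ N^{k/2}e^{N\EL}f_\theta(NQ)=(2\pi)^{-k}\int\exp\big(-NQ[\zeta(s^t\widetilde\Phi/\sqrt N)]\big)\,ds. $$
The integrand has modulus at most $(1+4\Vert s\Vert^2/(9N))^{-\eta N/2}$. This bound decreases in $N$, and is integrable against any given polynomial once $N$ is large. Since $|\zeta'(x)|\le|x|$ and the higher derivatives of $\zeta$ are bounded, the derivatives of the exponent in $\theta$ are bounded by polynomials in $\Vert s\Vert$, uniformly in $N$. So the right side has bounded derivatives up to order $j$. By dominated convergence it tends uniformly to $\det(2\pi Q[\widetilde\Phi\widetilde\Phi^t])^{-1/2}$, which is bounded away from $0$. \hfill$\square$ \bigskip

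Choose $\eta$, a closed ball $\mathcal N$ centered at $\theta_0=\theta(\mu_0)$ and a convex neighborhood $\mathcal W$ of $\mu_0$ so that all pairs in $\mathcal W\times\mathcal N$ are regular. Let $Q_s=(n\Pn+s\alpha)/(n+s|\alpha|)$, and suppose that $Q_0,Q_1\in\mathcal W$. Differentiating the maximum \eqref{el} in $s$ gives
$$ (n+|\alpha|)\EL(Q_1,\theta)-n\EL(\Pn,\theta)=\int_0^1\alpha\big[\log(1+\lambda(Q_s,\theta)^t\Phi_\theta)\big]\,ds. $$
With Lemma \ref{saddle}, we obtain on $\mathcal N$, for each $j$ and large $n$,
\begin{equation}\label{bn}
f_\theta(\alpha+n\Pn)=(n+|\alpha|)^{-k/2}e^{b_n(\theta)-n\EL(\Pn,\theta)},\qquad\Vert b_n\Vert_{C^j(\mathcal N)}\le K_j|\alpha|.
\end{equation}
Under $\mu_0$, almost surely $Q_0,Q_1\to\mu_0$, so \eqref{bn} eventually holds. Outside $\mathcal N$, the first claim of Lemma \ref{saddle} gives $f_\theta(\alpha+n\Pn)\le Ke^{-cn}$. Integrating \eqref{bn} over small balls around $\theta_0$ gives $\bar f(\alpha+n\Pn)\ge e^{-o(n)}$. This proves the theorem.

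\subsection{Proof of Theorem \ref{thmain} (i)}\label{pflower}

\noindent\textit{Step 1: localization.} Let $Y_\theta$ list the entries of $\nabla\Phi_\theta$ and the monomials in $\Phi_\theta$ up to a degree so large that all moment forms below are functions of $Q[Y_\theta]$. Put $\varepsilon_n=n^{-1/2}\log n$ and
$$ E_\mu=\Big\{\sup_\theta\Vert\Pn[Y_\theta]-\mu[Y_\theta]\Vert\le\varepsilon_n\Big\},\qquad B_\mu=\{\theta:\Vert\theta-\theta(\mu)\Vert\le\varepsilon_n\log n\}. $$
By Hoeffding's inequality on a grid of mesh $1/n$, the complement of $E_\mu$ has negligible probability under $\mu^{\otimes n}$. On $E_\mu$, \eqref{ident} gives $nC(\Pn,\theta)\ge cn\Vert\theta-\theta(\mu)\Vert^2$ outside $B_\mu$, while $nC(\Pn,\theta)\le K\log^2n$ within $n^{-1/2}$ of $\theta(\mu)$. For large $n$, $\log a_n$ is $\sqrt n$-Lipschitz. Hence
\begin{equation}\label{loc}
\sup_{\theta\notin B_\mu}q(\theta|X)\le Ke^{-c\log^4n}\quad\text{on }E_\mu.
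\end{equation}
On $E_\mu$ and $B_\mu$ we have $m=\tO(n^{-1/2})$. Changing $C$ there by $O(\Vert m\Vert^j)$, $j\ge3$, while keeping $C\ge c\Vert m\Vert^2$ everywhere, therefore changes $H_n$ by $\tO(n^{1-j/2})$.

We use this with $j=r+1$ to replace $C$ by
\begin{equation}\label{surr}
\chi\,\{c_2(m)+\dots+c_r(m)+\rho(m)\}+1-\chi.
\end{equation}
Here the $c_j$ are the Taylor terms of $\EL$ from Section \ref{pfprop}, and $\chi$ is a smooth function of $(m,\Sigma)$ with values in $[0,1]$. It equals $1$ near the compact set of pairs $(0,V)$, $\mu\in\overline{\mathcal U}$, and is supported in a small neighborhood of that set. From now on, $C(Q,\theta)=\mathcal C(Q[Y_\theta])$ for a smooth function $\mathcal C$ on a Euclidean space. We write $L(\theta)=e^{-nC(\Pn,\theta)}$. \bigskip

\noindent\textit{Step 2: a change of measure.}

\begin{lemma}\label{tilt}
Let $Z$ be a bounded vector function on $\mathcal X$ and $\bar Z=\Pn[Z]$. Let $A(z)$ and $F(z,h)$ be smooth, with $F(z,0)=0$. For small $h\in\R^d$, the function
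$$ \psi(h)=\sup_Q\big\{F(Q[Z],h)-\mathcal K(Q|\mu)\big\} $$
is smooth. The supremum is attained at a measure $Q_h$ with $\Vert Q_h-\mu\Vert_1=O(\Vert h\Vert)$, and for all $Q$,
\begin{equation}\label{gap}
F(Q[Z],h)-\mathcal K(Q|\mu)\le\psi(h)-\tfrac14\Vert Q-Q_h\Vert_1^2.
\end{equation}
Each derivative at $h=0$ of $U_n(h)=e^{-n\psi(h)}\,\E_\mu[A(\bar Z)e^{nF(\bar Z,h)}]$ is bounded in $n$. If $A=1$, the derivatives of order at most two agree, up to $O(1/n)$, with those of
\begin{equation}\label{second}
1+\tfrac12\tr M+\tfrac18(\tr M)^2+\tfrac14\tr(M^2),\qquad M=\partial_z^2F(Q_h[Z],h)\operatorname{Cov}_{Q_h}(Z).
\end{equation}
All bounds depend only on $A$, $F$ and $\sup\Vert Z\Vert$.
\end{lemma}

\noindent\textit{Proof.} By the implicit function theorem, the system
$$ z=\mu[Ze^{\xi^tZ}]/\mu[e^{\xi^tZ}],\qquad\xi=\partial_zF(z,h) $$
has a smooth solution $(z_h,\xi_h)$ with $\xi_0=0$. Let $Q_h\propto e^{\xi_h^tZ}\mu$ and
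$$ R(z,h)=F(z,h)-F(z_h,h)-\xi_h^t(z-z_h)=O(\Vert h\Vert\,\Vert z-z_h\Vert^2). $$
The left side of \eqref{gap} equals $F(z_h,h)-\mathcal K(Q_h|\mu)+R(Q[Z],h)-\mathcal K(Q|Q_h)$. Pinsker's inequality then gives $\psi(h)=F(z_h,h)-\mathcal K(Q_h|\mu)$ and \eqref{gap}. A change of measure yields
$$ U_n(h)=\E_{Q_h}\big[A(\bar Z)e^{nR(\bar Z,h)}\big]. $$
Since $R(z,0)=0$, the derivatives at $0$ of order at most $j$ are those of $\sum_{l\le j}n^l\,\E_{Q_h}[AR^l]/l!$.

Expand $AR^l$ in powers $(z-z_h)^\tau$ with $2l\le|\tau|<5j+2$, with an integral remainder of order $5j+2$. The coefficients are smooth in $h$. The central moment $\E_{Q_h}(\bar Z-z_h)^\tau$ is a polynomial in $1/n$, with coefficients smooth in $h$ and no term of degree below $|\tau|/2$. These powers thus contribute $O(1)$ to the derivatives, and $O(1/n)$ unless $|\tau|=2l$. In the remainder, each differentiation at worst lowers the power of $\bar Z-z_h$ by one, or brings a factor $O(n)$ from the density of $Q_h^{\otimes n}$. Its contribution is therefore $O(n^{2j}\,\E_\mu\Vert\bar Z-z_0\Vert^{4j+2})=O(1/n)$. For $A=1$ and $j=2$, the terms with $|\tau|=2l$ give \eqref{second} up to $O(1/n)$. \hfill$\square$ \bigskip

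\noindent\textit{Step 3: the defect in the Bartlett identity.} Fix $\mu\in\mathcal U$ and $\theta=\theta(\mu)$. Let $Z$ list the derivatives of $Y_\theta$ of orders $0$ to $r$. Define $F(Q[Z],h)$ as $\mathcal C(Q[Y_\theta])-\mathcal C(Q[Y_{\theta+h}])$, with $Y_{\theta+h}$ replaced by its Taylor polynomial of degree $r$ in $h$. Then
$$ F(Q[Z],h)=C(Q,\theta)-C(Q,\theta+h)+O(\Vert h\Vert^{r+1}), $$
so that $\partial^\tau L(\theta)/L(\theta)=\partial_h^\tau e^{nF(\bar Z,h)}|_{h=0}$ for $|\tau|\le r$. We claim that
\begin{equation}\label{psi}
\psi(h)=\rho_\mu(-D^th)+O(\Vert h\Vert^{r+1}).
\end{equation}

It suffices to consider measures with $\Vert Q-\mu\Vert_1\le K\Vert h\Vert$. Then $m_1=Q[\Phi_{\theta+h}]$ is $O(\Vert h\Vert)$, and $Q[\Phi_\theta]=m_1-D^th+O(\Vert h\Vert^2)$. By \eqref{order},
\begin{align*}
F(Q[Z],h)&=\EL(Q,\theta)-\EL(Q,\theta+h)+\rho_\mu(-D^th)\\
&\qquad+O\big(\Vert h\Vert^{r-1}\Vert m_1\Vert+\Vert h\Vert^{r+1}\big).
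\end{align*}
Since $\mu[1+\lambda^t\Phi_\theta]=1$, the entropy inequality and \eqref{el} give $\EL(Q,\theta)\le\mathcal K(Q|\mu)$. Moreover $\EL(Q,\theta+h)\ge c\Vert m_1\Vert^2$, which absorbs the term in $\Vert m_1\Vert$ at a cost $O(\Vert h\Vert^{2r-2})$. As $2r-2\ge r+1$, this proves the upper bound in \eqref{psi}. For the lower bound, take
\begin{equation}\label{star}
Q_h^*=(1+\lambda_h^t\Phi_\theta)\mu,\qquad\lambda_h=-\mu[\Phi_{\theta+h}\Phi_\theta^t]^{-1}\mu[\Phi_{\theta+h}].
\end{equation}
For this measure $m_1=0$, so $\EL(Q_h^*,\theta+h)=0$. The maximum in \eqref{el} is attained at $\lambda_h$, so $\EL(Q_h^*,\theta)=\mathcal K(Q_h^*|\mu)$. This proves \eqref{psi}.

In particular, the derivatives of $\psi$ of order below $r$ vanish at $0$. Differentiating $e^{n\psi}U_n$ and using $U_n(0)=A(\mu[Z])+O(1/n)$, we obtain for $|\tau|=r$
\begin{equation}\label{bartlett}
\E_\mu\big[A(\bar Z)\,\partial^\tau L(\theta)/L(\theta)\big]=nA(\mu[Z])\,\partial^\tau\psi(0)+O(1).
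\end{equation}

\noindent\textit{Step 4: the bet.} Write $T_\mu(-J^{-1/2}v)=\sum_{|\tau|=r}A_\tau v^\tau$. The coefficients $A_\tau$ are rational functions of $\mu[Y_{\theta(\mu)}]$ without poles for $\mu\in\overline{\mathcal U}$. We extend them to smooth functions by a cutoff, and define for all $(\theta,X)$
$$ \phi(\theta,X)=n^{-r/2}\sum_{|\tau|=r}A_\tau(\Pn[Y_\theta])\ \frac{\partial^\tau L(\theta)}{L(\theta)}. $$
We always have $|\phi|\le Kn^{r/2}$, so events of negligible probability may be ignored. Put $s_n=r!\int\Vert T_\mu\Vert^2d\Pi_n(\mu)$. The leading term in \eqref{psi} is $T_\mu(-J^{1/2}h)$, and $T(\partial_u)T(u)=r!\Vert T\Vert^2$. Hence \eqref{bartlett} gives
\begin{equation}\label{gain}
\mathsf P[\phi]=n^{1-r/2}\big(s_n+O(1/n)\big).
\end{equation}
To compute $\int\phi\,q\,d\theta$, integrate by parts $r$ times. The boundary terms are at most a power of $n$ times $\sup_{\partial\Theta}q$, which is negligible on $E_\mu$ by \eqref{loc}. The remaining integrand is $\pm n^{-r/2}q\sum_\tau\partial^\tau(a_nA_\tau)/a_n$. Since $(a_n)$ is $r$-diffuse,
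\begin{equation}\label{price}
\mathsf Q[\phi]=o(n^{1-r/2}).
\end{equation}

It remains to control the size of $\phi$. Let $\mathcal H_T(u)=e^{\Vert u\Vert^2/2}\,T(-\partial_u)\,e^{-\Vert u\Vert^2/2}$ be the Hermite polynomial with leading term $T$. Under the standard Gaussian law it has mean $0$ and variance $r!\Vert T\Vert^2$. On $E_\mu$ and for $\theta\in B_\mu$, the vector $u=\sqrt nJ^{-1/2}\nabla C(\Pn,\theta)$ is $\tO(1)$, we have $\nabla^2C=J+\tO(n^{-1/2})$, and the higher derivatives of $C$ are bounded. Fa\`a di Bruno's formula gives
$$ \phi=\mathcal H_{T_\mu}(u)+\tO(n^{-1/2}). $$
At $\theta=\theta(\mu)$ we have $u=\sqrt n\,\Pn[S]+\tO(n^{-1/2})$, and the moments of $\sqrt n\,\Pn[S]$ converge uniformly to the Gaussian ones. So $\mathsf P[\phi^2]=s_n+o(1)$.

We may assume $\inf_{\mathcal U}\Vert T_\mu\Vert>0$, and consider only those $n$ for which $H_n\le n^{-1/4}$. Under both $\mathsf P$ and $\mathsf Q$, $\phi=\tO(1)$ outside a negligible event. Hence $\mathsf Q[\phi^2]=s_n+o(1)$ as well. The Cauchy--Schwarz inequality gives
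\begin{equation}\label{cs}
|\mathsf P[\phi]-\mathsf Q[\phi]|\le H_n\big(\mathsf P[\phi^2]^{1/2}+\mathsf Q[\phi^2]^{1/2}\big).
\end{equation}
With \eqref{gain} and \eqref{price}, we conclude that $n^{r/2-1}H_n\ge\frac12\sqrt{s_n}+o(1)$.

\subsection{Proof of Theorem \ref{thmain} (ii) and (iii)}

\noindent\textit{The prior.} Take $\mathcal N$ and $\mathcal W$ as in \eqref{bn}, so small that $Q[\nabla\Phi_\theta]$ has uniformly full rank on $\mathcal W\times\mathcal N$. Use the prior of Theorem \ref{exact}, with $\pi$ uniform on $\mathcal N$ and $\alpha=\kappa\mu_0$, where $\kappa=\log^2n$. We first check that it concentrates at $\mu_0$.

If $|v|\le1$ and $\mu_0[v]=-\epsilon<0$, Chernoff's bound gives
$$ \mathbb P(G_\alpha[v]\ge0)\le e^{-\kappa\mu_0[\log(1-\epsilon v/2)]}\le e^{-\kappa\epsilon^2/4}. $$
Together with Hoeffding's inequality, this shows that under the P\'olya urn, $\Pn$ leaves a given neighborhood of $\mu_0$ with negligible probability. By Lemma \ref{saddle}, $\bar f(\alpha)\ge c\kappa^{-(k+d)/2}$ and $\bar f(\alpha+n\Pn)\le K$. So the law of $X$ in \eqref{joint} has density $\tO(n^k)$ with respect to the urn, and the same statement holds under our prior. By Hoeffding's inequality again, it also holds for $\mu$ in place of $\Pn$.

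As $\mathcal U$ is open in $\bigcup_\theta\mathcal M_\theta$, the event $\mu\notin\mathcal U$ is negligible. Let $\Pi_n$ be the law of $\mu$ given $\mu\in\mathcal U$. Up to a negligible change in $H_n$, we may take the density $p$ of Theorem \ref{exact} as its posterior. We may also assume that $E_\mu$ holds, and that $\mu$ and $\Pn$ lie in a fixed small neighborhood of $\mu_0$. \bigskip

\noindent\textit{Proof of (iii).} Let $\chi_0$ be a smooth cutoff supported inside $\mathcal N$ and equal to $1$ near $\theta_0$. Put $a_n^0=e^{\chi_0b_n}$ if $\Pn\in\mathcal W$, and $a_n^0=1$ otherwise. By \eqref{bn}, each derivative of $\log a_n^0$ is $O(\kappa)$, and the EL pseudo-posterior is proportional to $p$ on $B_\mu$. Both densities satisfy \eqref{loc}. Hence $H_n$ is negligible. \bigskip

\noindent\textit{Proof of (ii).} Let $\hat\theta$ be a measurable minimizer of $\EL(\Pn,.)$ on $\mathcal N$, and let hats denote evaluation at $(\Pn,\hat\theta)$. On $E_\mu$, both $\hat m$ and $\hat\theta-\theta(\mu)$ are $O(\varepsilon_n)$. Put $u=\sqrt n\hat J^{1/2}(\theta-\hat\theta)$. On $B_\mu$, Taylor's formula and \eqref{order} give
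\begin{align*}
n\EL(\Pn,\theta)&=n\EL(\Pn,\hat\theta)+\tfrac12\Vert u\Vert^2+\tO(n^{-1/2}),\\
n(C-\EL)(\Pn,\theta)&=n^{1-r/2}\big\{\hat\rho(\sqrt n\,\hat m+\hat D^t\hat J^{-1/2}u)+\tO(n^{-1/2})\big\}.
\end{align*}
The polynomial in the second line has leading term $\hat T(u)$. It thus equals $\mathcal H_{\hat T}(u)+P(u)$, where $P$ has degree at most $r-1$ and coefficients $\tO(1)$ that depend only on the data. Let $\chi_1$ be a smooth compactly supported cutoff equal to $1$ near $0$, and set
$$ e_n(\theta)=n^{1-r/2}P(u)\,\chi_1\big(n^{1/3}(\theta-\hat\theta)\big) $$
if $\Pn\in\mathcal W$ and $\Vert\hat m\Vert\le\varepsilon_n\log n$. Otherwise set $e_n=0$. We take $a_n=a_n^0\exp(e_n)$.

For $j\le r$ we have $\Vert\nabla^je_n\Vert=\tO(n^{5/6-r/3+j/3})$. Since $5/6-r/3<0$, any product of derivatives of $e_n$ of total order at most $r$ is $\tO(n^{5/6})$. Also $\nabla e_n=\tO(n^{1/6})$. Thus $(a_n)$ is $r$-diffuse. On $B_\mu$,
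$$ q\propto p\,\exp\big(-n^{1-r/2}\{\mathcal H_{\hat T}(u)+\tO(n^{-1/2})\}\big), $$
and the density of $u$ under $p$ is standard Gaussian up to a factor $1+\tO(n^{-1/2})$. Using \eqref{loc} outside $B_\mu$, we obtain
$$ \int(\sqrt p-\sqrt q)^2d\theta=\tfrac14n^{2-r}\big(\operatorname{Var}_p\mathcal H_{\hat T}(u)+o(1)\big)=\tfrac14n^{2-r}\big(r!\Vert T_\mu\Vert^2+o(1)\big). $$
The map $\mu\mapsto T_\mu$ is bounded and continuous on $\mathcal U$, and $\Pi_n$ concentrates at $\mu_0$. Averaging proves (ii).

\subsection{Proof of Theorem \ref{free}}

\noindent\textit{Proof of (i).} By Step 1 of Section \ref{pflower}, at a cost $\tO(n^{-3/2})$ we may replace $C$ by \eqref{surr} with $r=5$ and $\rho=0$. Fix $\mu$ and $\theta=\theta(\mu)$, and use the notation of Step 3. Both $\psi(h)$ and the value of the objective at $Q_h^*$ are $O(\Vert h\Vert^6)$. By \eqref{gap}, $\Vert Q_h-Q_h^*\Vert_1=O(\Vert h\Vert^3)$. We may therefore evaluate \eqref{second} at $Q_h^*$, with an error $O(\Vert h\Vert^3)$.

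The nonzero eigenvalues of $M$ are then those of the quadratic form
$$ v\ \mapsto\ \partial_\epsilon^2F\big(Q_h^*[(1+\epsilon v)Z],h\big)\big|_{\epsilon=0} $$
on the centered functions of $L^2(Q_h^*)$. The Taylor remainder of \eqref{dual} is jointly smooth in $(\epsilon,y)$ and is $O(\Vert y\Vert^6)$. Consequently, replacing $F$ by $\EL(.,\theta)-\EL(.,\theta+h)$ changes this form by $O(\Vert h\Vert^4)$ in operator norm. Both forms have bounded rank, so the traces change by $O(\Vert h\Vert^4)$ too.

By \eqref{el}, the second derivative of $\EL((1+\epsilon v)Q,\theta)$ at $\epsilon=0$ is
$$ Q[v\widetilde\Phi]^t\,Q[\widetilde\Phi\widetilde\Phi^t]^{-1}\,Q[v\widetilde\Phi],\qquad\widetilde\Phi=\Phi_\theta/(1+\lambda(Q,\theta)^t\Phi_\theta). $$
The new form is therefore that of $P_0-P_1$, where $P_0$ and $P_1$ are the orthogonal projections onto the components of $\Phi_\theta/(1+\lambda_h^t\Phi_\theta)$ and of $\Phi_{\theta+h}$. Both have rank $k$, so
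$$ \tr(P_0-P_1)=0,\qquad\tr\big((P_0-P_1)^2\big)=2\Vert(I-P_0)P_1\Vert_{\mathrm{HS}}^2. $$
By \eqref{star}, $\lambda_h=-V^{-1}D^th+O(\Vert h\Vert^2)$, whence
$$ \Phi_{\theta+h}-\Phi_\theta/(1+\lambda_h^t\Phi_\theta)=\Xi^th+O(\Vert h\Vert^2). $$
So \eqref{second} equals $1+\frac12\mu[\Vert h^t\Xi^\perp V^{-1/2}\Vert^2]+O(\Vert h\Vert^3)$. With $\Delta$ the Laplacian, Lemma \ref{tilt} gives at $\theta(\mu)$
$$ \E_\mu[\nabla L/L]=O(1/n),\qquad\E_\mu[\Delta L/L]=\Gamma_\mu+O(1/n). $$

Now take the bet
$$ \phi=\frac{\operatorname{div}(a_n\nabla L)}{n\,a_nL}=\frac{\Delta L}{nL}+\frac{(\nabla\log a_n)^t\,\nabla L}{nL}, $$
which satisfies $|\phi|\le Kn$. Because $a_n$ does not depend on the data, $n\mathsf P[\phi]=\int\Gamma_\mu\,d\Pi_n+o(1)$. By the divergence theorem and \eqref{loc}, $\mathsf Q[\phi]$ is negligible. With $u$ as in Step 4, we have $\phi=u^tJu-\tr J+o(1+\Vert u\Vert)$ on $E_\mu$ and $B_\mu$. Hence $\mathsf P[\phi^2]=2\int\Vert J\Vert^2d\Pi_n+o(1)$, and the same holds under $\mathsf Q$ whenever $H_n\le n^{-1/4}$. The bound follows from \eqref{cs}. \bigskip

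\noindent\textit{Proof of (ii).} By Step 1, it is enough to treat $C=\EL$. By Carath\'eodory's theorem, any finite list of integrals of continuous functions is reproduced by a finitely supported measure. So $\mathcal U$ contains a measure $\mu_0$ with finite support $\mathcal X_0$. We use an orthogonal parametrization in the manner of Cox and Reid \cite{CR}. Let $\omega\mapsto\mu_{\theta_0,\omega}$ be affine coordinates on $\mathcal M_{\theta_0}\cap\mathcal P(\mathcal X_0)$, centered at $\mu_0$, and solve
\begin{equation}\label{flow}
\partial_\theta\log\mu_{\theta,\omega}(x)=-DV^{-1}\Phi_\theta(x),\qquad x\in\mathcal X_0,
\end{equation}
with $D$ and $V$ computed at $(\mu_{\theta,\omega},\theta)$. This flow preserves the equation $\mu_{\theta,\omega}[\Phi_\theta]=0$, hence also the total mass. For $\theta$ near $\theta_0$, $\omega$ is thus a local chart of $\mathcal M_\theta\cap\mathcal P(\mathcal X_0)$.

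Let $\kappa=\log^2n$. Under $\Pi_n$, let $(\theta-\theta_0,\omega)$ be Gaussian with covariance $\kappa^{-1}I$, conditioned on a small fixed product of balls. Take $a_n(\theta)=e^{-\kappa(\theta-\theta_0)^2/2}$. Outside a negligible event, $E_\mu$ holds, the coordinates of $\mu$ lie in the balls of half radius, and $\Vert\Pn-\mu\Vert_1\le K\varepsilon_n$.

By \eqref{weak}, the likelihood divided by $\prod_i\Pn(X_i)$ is at most $e^{-n\EL(\Pn,\theta)}$. For $\theta\in B_\mu$, equality holds at a unique point $\hat\omega=\hat\omega(\Pn,\theta)$, given by the EL weights. Let $\hat\jmath=-\Pn[\partial_\omega^2\log\mu_{\theta,\hat\omega}]$, which is uniformly positive definite. Laplace's method gives, on $B_\mu$,
$$ p(\theta|X)\propto a_n(\theta)\,e^{-n\EL(\Pn,\theta)}\ e^{-\kappa\Vert\hat\omega\Vert^2/2}(\det\hat\jmath\,)^{-1/2}\ \big(1+\tO(1/n)\big), $$
and $p$ is negligible elsewhere, as in \eqref{loc}.

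By \eqref{flow}, the functions $\partial_\theta\partial_\omega\log\mu_{\theta,\omega}$ and $\partial_\theta\partial^2_\omega\log\mu_{\theta,\omega}$ are linear combinations of the components of $\Phi_\theta$. They have mean zero under $\mu_{\theta,\omega}$. It follows that $\partial_\theta\hat\omega$, and then $\partial_\theta\hat\jmath$, vanish when $(\Pn,\theta)$ is replaced by $(\mu,\theta(\mu))$. By smoothness they are $\tO(n^{-1/2})$ on $B_\mu$. The factor $e^{-\kappa\Vert\hat\omega\Vert^2/2}(\det\hat\jmath\,)^{-1/2}$ is therefore constant on $B_\mu$ up to a relative error $\tO(1/n)$, and $H_n=\tO(1/n)$.

\end{document}
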